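# Group Strategyproof Facility Location with Prediction: From Trees to Cactus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider locating one facility on a network to minimize the maximum cost, given a prediction of an optimal location. On trees, the MinMaxP mechanism is optimal when the prediction is correct, is always a 2-approximation, and cannot be manipulated by coalitions. We ask on which networks a prediction can help a group strategyproof (GSP) mechanism, and answer the question completely.

For three or more agents, the best consistency of a randomized GSP mechanism with bounded robustness is 1 if the network is a *cactus*, meaning that no edge lies on two cycles. On every other network it is 2, which a dictatorship attains without the prediction. On the circle, where deterministic strategyproof mechanisms are dictatorial, we recover the full $(1+\min(1,\eta))$ guarantee of MinMaxP for prediction error $\eta$. Over all cacti, the optimal robustness of a 1-consistent mechanism is exactly $19/9$, under both individual and group strategyproofness. Under strong group strategyproofness, the dichotomy between consistency 1 and 2 holds with trees in place of cacti.

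## 1 Introduction

In strategic facility location, agents report points of a metric space and a mechanism chooses where to build a facility. Each agent wants the facility nearby and may lie to move it. Without payments, truthfulness has a price: for the maximum cost, no strategyproof (SP) mechanism beats ratio 2 deterministically, or $3/2$ with randomization, even on a line [11].

A prediction of the optimal location can remove this price. The MinMaxP mechanism of Agrawal et al. [1] moves the prediction to the nearest point of the interval spanned by the agents. It is optimal for a correct prediction (1-*consistent*) and a 2-approximation for every prediction (2-*robust*). Chan, Lin and Wang [5] extend it to trees and show that it is strongly group strategyproof (SGSP) there. They also observe that none of their mechanisms for the plane is even GSP.

This contrast raises the question of **which networks allow a prediction to be used without opening the mechanism to coalitions**. For deterministic mechanisms, one cycle already creates a dictator [12], which suggests that trees are the limit. We show that randomized mechanisms go further, and determine exactly how far.

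### 1.1 Our Contributions

Mechanisms may be randomized. They are assumed to be unanimous, as bounded robustness requires. The lower bounds hold for every $n\ge3$ and assume neither anonymity nor continuity.

- **The circle.** We give a GSP mechanism with ratio $1+\min(1,\eta)$ (Theorem 1).
- **Cactus networks.**
  - Every cactus has a GSP mechanism with ratio $1+\min(2,\eta)$ (Theorem 2).
  - Every cactus has a GSP mechanism that is 1-consistent and $19/9$-robust (Theorem 3).
  - On some cactus, no 1-consistent SP mechanism is better than $19/9$-robust (Theorem 4).
- **General networks.**
  - On every network that is not a cactus, whatever its edge lengths, no GSP mechanism has consistency below 2 (Theorem 5).
  - On every network with a vertex of degree at least three, no GSP mechanism beats $1+\min(1,\eta)$ for any $\eta$ (Theorem 6). In particular, the optimal GSP ratio without predictions is exactly 2 on these networks.

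We also show that SGSP mechanisms have consistency at least 2 on every network with a cycle (Theorem 7). The optimal guarantees are summarized below. The mechanism for the first row is from [5].

| Network | GSP consistency | GSP robustness at consistency 1 | SGSP consistency |
|---|---|---|---|
| Tree | 1 | 2 | 1 |
| Circle | 1 | 2 | 2 |
| Cactus with a cycle | 1 | $19/9$ for the worst cactus | 2 |
| Any other network | 2 | consistency 1 is impossible | 2 |

**Organization.** Section 2 defines the model. Sections 3, 4 and 5 treat the circle, cacti and general networks. Section 6 concerns SGSP mechanisms.

### 1.2 Related Work

**Mechanism design on networks.** Schummer and Vohra [12] characterize deterministic onto SP rules on networks, building on Moulin [10]. In particular, such rules on a circle are dictatorships. For the maximum cost, Alon et al. [2] give randomized SP mechanisms with ratio $3/2$ on the circle and $2-\frac{2}{n+2}$ on trees. Neither is GSP. They also prove a $2-o(1)$ lower bound on trees that grow with $n$. Under GSP, our Theorem 6 gives exactly 2 for three agents on a three-edge star. Tang, Yu and Zhao [13] show that unanimous, translation-invariant GSP mechanisms in strictly convex spaces are 2-dictatorial. Recent lower bounds for the maximum cost in Euclidean spaces appear in [4, 7, 8].

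**Learning-augmented facility location.** This direction began with [1, 14]. Balkanski, Gkatzelis and Shahkarami [3] determine the randomized consistency–robustness frontier on the line. Chan et al. [5] prove that $1+\min(1,\eta)$ is optimal for deterministic mechanisms on lines and trees. Istrate and Bonchis [9] consider circles and trees for an obnoxious facility. For the social cost in general metrics, Chen, Gravin and Im [6] introduce the Harmonic mechanism, which selects a report with probability inversely proportional to its distance from the prediction plus a constant. It is not truthful in general, and they study its equilibria.

Our basic lottery is the two-point case of Harmonic with constant zero. Distinguishing whether the agents fit in a semicircle follows [2]. Lemma 6 generalizes the three-agent manipulation on a star used in [2, 5]. To our knowledge, no SP mechanism with consistency 1 and bounded robustness for the maximum cost was previously known on a network with a cycle.

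## 2 Preliminaries

A *network* $G$ is a finite connected graph whose edges are segments of positive length, with shortest-path distance $d$. Agents and the facility may lie anywhere on $G$. By subdividing edges, we may assume that the graph is simple and that any chosen point is a vertex. Write
$$I(x,y)=\{z: d(x,z)+d(z,y)=d(x,y)\}.$$
A network is a *cactus* if every edge lies on at most one cycle.

A mechanism $f$ maps a profile $\mathbf x\in G^n$ and a prediction $\pi\in G$ to a lottery on $G$. We identify a point with its point mass, and omit $\pi$ when it is fixed. For a lottery $\mu$, let
$$c(x,\mu)=\mathbb E_{Y\sim\mu}\,d(x,Y),\qquad \mathrm{MC}(\mathbf x,\mu)=\mathbb E_{Y\sim\mu}\max_i d(x_i,Y).$$
A location is *optimal* if it attains $\mathrm{OPT}=\min_y \mathrm{MC}(\mathbf x,y)$.

A mechanism is *unanimous* if it returns $z$ when everyone reports $z$. A joint misreport by a nonempty coalition is *successful* if it strictly lowers the cost of every member. The mechanism is *GSP* if no coalition has a successful misreport, and *SP* if no single agent has one. It is *SGSP* if no coalition can lower the cost of one member without raising the cost of another.

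The *prediction error* is the distance from $\pi$ to a nearest optimal location, divided by $\mathrm{OPT}$. A mechanism is a $\gamma(\eta)$-approximation if $\mathrm{MC}\le\gamma(\eta)\,\mathrm{OPT}$ whenever the error is at most $\eta$. Its *consistency* is its worst ratio when $\pi$ is optimal. Its *robustness* is its worst ratio over all predictions.

We use two consequences of the triangle inequality. For an optimal location $o$,
$$\mathrm{MC}(\mathbf x,\mu)\le \mathrm{OPT}+c(o,\mu).\tag{2.1}$$
For any $x,y$,
$$c(x,\mu)+c(y,\mu)\ge d(x,y),\quad\text{with equality iff $\mu$ is supported on } I(x,y).\tag{2.2}$$

## 3 The Circle

Scale the circle to length 2 and fix a *root* $r$, which in this section is $\pi$. We use coordinates in $[0,2]$, where both ends represent $r$, and write $\|x\|=d(x,r)$. The *harmonic lottery* $H(u,v)$ returns
$$u\ \text{ with probability }\frac{\|v\|}{\|u\|+\|v\|},\qquad v\ \text{ with probability }\frac{\|u\|}{\|u\|+\|v\|}.$$
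If both points are the root, it returns $r$. In particular $H(0,2)=r$.

**Mechanism 1 (Circle MinMaxP).** Let $u$ and $v$ be the smallest and largest reported coordinates in $[0,2)$. If $u=0$ or $v-u\ge1$, return $r$. Otherwise return $H(u,v)$.

Thus the prediction is returned exactly when it lies on a shortest path between two agents. The first lemma shows that an agent inside the arc $[u,v]$ never wants the arc to grow.

**Lemma 1.** *Let $0<u\le x\le v<2$.*

*(a) $c(x,H(u,v))\le\|x\|$.*

*(b) Let $u',v'\in[0,2]$. Suppose that $u'\le u$ or $x=u$, and that $v'\ge v$ or $x=v$. Then $c(x,H(u',v'))\ge c(x,H(u,v))$.*

*Proof.* (a) We have
$$c(u,H(u,v))=\frac{\|u\|\,d(u,v)}{\|u\|+\|v\|}\le\|u\|,$$
and likewise for $v$. A shortest path from $x$ to $r$ passes through $u$ or $v$, so the triangle inequality gives the claim.

(b) Put
$$\Phi=c(x,H(u,v)),\qquad \lambda=\frac{d(x,u)-d(x,v)}{\|u\|+\|v\|}\in[-1,1].$$
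Then $d(x,u)=\Phi+\lambda\|u\|$ and $d(x,v)=\Phi-\lambda\|v\|$. It suffices to prove
$$d(x,u')\ge\Phi+\lambda\|u'\|,\qquad d(x,v')\ge\Phi-\lambda\|v'\|,$$
because the $\lambda$ terms cancel under $H(u',v')$. By symmetry we prove only the first inequality.

Let $\kappa(z)=d(x,z)-\lambda\|z\|$, so that $\kappa(u)=\Phi$. If $x=u$, the triangle inequality gives $\kappa(z)\ge\kappa(u)$ for all $z$. Otherwise $u'\in[0,u]$. As $z$ moves from $u$ down to 0, the distance $d(x,z)$ first increases and then decreases at unit rate, and either phase may be empty. Since $|\lambda|\le 1$, the function $\kappa$ is first nondecreasing and then nonincreasing. By (a),
$$\kappa(u')\ge\min(\kappa(u),\kappa(0))=\min(\Phi,\|x\|)=\Phi.\qquad\blacksquare$$

Call an agent *extreme* if its coordinate is the smallest or the largest.

**Lemma 2.** *Let the agents have coordinates $\theta_i\in(0,2)$, with minimum $u$ and maximum $v$. Let $S$ be a nonempty coalition, and let $[u',v']$ contain $\theta_i$ for all $i\notin S$. Then some $i\in S$ satisfies*
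$$c(\theta_i,H(u',v'))\ge c(\theta_i,H(u,v)).$$
*If $S$ contains an extreme agent, then $i$ can be chosen extreme.*

*Proof.* If $S$ has members at both $u$ and $v$, apply (2.2). If it has a member at $u$ and none at $v$, then $v'\ge v$, and Lemma 1(b) applies with $x=u$. The opposite case is symmetric. If $S$ has no extreme member, then $u'\le u$ and $v'\ge v$, and Lemma 1(b) applies to every member. ∎

**Theorem 1.** *Mechanism 1 is GSP and a $(1+\min(1,\eta))$-approximation.*

*Proof.* Every output has the form $H(u',v')$, where $[u',v']$ contains all reports. Consider the true profile.

- If $u=0$, an agent at the root has cost zero and joins no successful coalition. The output therefore stays $r$.
- If $u>0$ and $v-u<1$, Lemma 2 excludes a successful misreport.
- If $u>0$ and $v-u\ge1$, then $d(u,v)=\|u\|+\|v\|$, so the extreme agents are indifferent between $r$ and $H(u,v)$. By Lemma 2, none of them joins a successful coalition. Again the output stays $r$.

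If the output is $\pi$, the bound $1+\eta$ follows from (2.1). Otherwise the unique optimum is the midpoint of $[u,v]$, and the bound follows from (2.1) and Lemma 1(a).

The bound 2 is immediate if $\mathrm{OPT}\ge1/2$. Otherwise the agents lie in an arc of length $2\,\mathrm{OPT}<1$. This arc contains every shortest path between agents, so it contains the output. ∎

No 1-consistent SP mechanism has robustness below 2, just as on the line [3]. To see this, put one agent at $\pi$ and the others at $1/4$. The first agent can make $\pi$ the unique optimum by reporting $7/4$. Its truthful cost must therefore be zero, which gives ratio 2.

## 4 Cactus Networks

Let $G$ be a cactus with $\pi$ as a vertex. Its *blocks* are its cycles and its bridges. Every point $x$ has a unique nearest point $p_B(x)$ in a block $B$, called its *projection*. If $y\in B$ or $p_B(x)\ne p_B(y)$, then
$$d(x,y)=d(x,p_B(x))+d(p_B(x),p_B(y))+d(p_B(y),y).\tag{4.1}$$

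The *root* of $B$ is $p_B(\pi)$. Order the blocks so that $B_k$ meets
$$G_{k-1}=\{\pi\}\cup B_1\cup\dots\cup B_{k-1}$$
exactly in its root. A block is *active* if no agent projects to its root. When working in a cycle block, we rescale all distances so that the cycle has length 2, and use the coordinates of Section 3.

### 4.1 Combining the Blocks

A *block rule* for $B$ maps profiles in $G^n$ to lotteries on $B$. It is *admissible* if it is GSP, returns $z$ when all agents project to $z$, and returns the root when $B$ is inactive. Given one rule for each block, their *combination* runs the rule of the last active block. If no block is active, it returns $\pi$.

**Lemma 3.** *A combination of admissible rules is unanimous and GSP, and each agent $i$ has truthful cost at most $d(x_i,\pi)$.*

*Proof.* Let $f_k$ combine the first $k$ rules, with $f_0\equiv\pi$. We show by induction that $f_k$ is GSP, and that it returns $z$ whenever $z$ is every agent's nearest point in $G_k$.

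Let $g$ be the rule of $B_k$ and let $r$ be its root. For the second property, use $g$ if $z\in B_k\setminus\{r\}$, and use the induction hypothesis otherwise.

If $B_k$ is active, then $r$ is every agent's nearest point in $G_{k-1}$, so $f_{k-1}=r$ and $f_k=g$. If it is inactive, then $g=r$ and $f_k=f_{k-1}$. Hence, for every point $x$ and every reported profile $\mathbf x'$,
$$c(x,f_k(\mathbf x'))=c(x,f_{k-1}(\mathbf x'))+c(x,g(\mathbf x'))-d(x,r).$$
Suppose a coalition $S$ changes the true profile $\mathbf x$ to $\mathbf x'$.

**Case 1:** $B_k$ is active at $\mathbf x$. The first term cannot decrease for any agent. Since $g$ is GSP, the second does not decrease for some member of $S$.

**Case 2:** $B_k$ is inactive at both profiles. The second term is unchanged, and $f_{k-1}$ is GSP.

**Case 3:** $B_k$ is active only at $\mathbf x'$. The agents whose true projection is $r$ form a nonempty set $S'\subseteq S$, and their second terms cannot decrease. Their misreports alone already activate $B_k$, and so make $f_{k-1}$ return $r=f_{k-1}(\mathbf x')$. Since $f_{k-1}$ is GSP, the first term does not decrease for some member of $S'$.

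This completes the induction. Finally, any agent can obtain $\pi$ by reporting $\pi$, which gives the cost bound. ∎

The *bridge rule* returns the agent projection nearest to the root. It is admissible. Indeed, an agent with that projection cannot gain, and without that agent a coalition can only move the output toward the root, away from everyone.

**Mechanism 2 (Cactus MinMaxP).** Combine the bridge rule on each bridge with Mechanism 1 on each cycle, applied to the agents' projections and the root of that cycle.

**Theorem 2.** *Mechanism 2 is GSP and a $(1+\min(2,\eta))$-approximation.*

*Proof.* The cycle rules are admissible by Theorem 1 and (4.1), so Lemma 3 gives GSP. Let $\mu$ be the output and let $o$ be any optimum.

All agents could report $o$, so some agent has $c(x_i,\mu)\le d(x_i,o)\le\mathrm{OPT}$. Thus $c(o,\mu)\le2\,\mathrm{OPT}$. By (2.1), it remains to prove $c(o,\mu)\le d(o,\pi)$. This is clear if no block is active.

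Let $B$ be the last active block, with root $r$, and put $o'=p_B(o)$. If no agent projects to $o'$, then $o=o'$, since otherwise $o'$ would be closer than $o$ to every agent. In particular, $o'=r$ implies $o=r$. By (4.1), it therefore suffices to show $c(o',\mu)\le d(o',r)$.

We may assume $\mu\ne r$. The extreme projections $u,v$ are then joined by a unique shortest path $[u,v]$, which contains all the agents' projections. Suppose $o'\notin[u,v]$. Then $o=o'$ and $d(o,u)+d(o,v)>d(u,v)$, so some point of $[u,v]$ is strictly closer than $o$ to both $u$ and $v$. Every path from $o$ to an agent passes through $u$ or $v$, so this contradicts optimality.

Hence $o'\in[u,v]$. The required inequality is now immediate for a bridge, and is Lemma 1(a) for a cycle. ∎

### 4.2 Optimal Robustness

Mechanism 2 can have ratio 3. On a cycle of length 2 with $\pi=0$, put agents at $1/2$, at $3/2$, and at the end of an edge of length $1/2$ attached at 1. The output $\pi$ has maximum cost $3/2$, whereas $\mathrm{OPT}=1/2$.

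In this example, a mean-zero perturbation of the output between $-1/2$ and $1/2$ leaves the costs of the first two agents unchanged. It helps the third agent, whose distance function is concave on that arc. The next rule uses such a perturbation, limited so that it helps nobody when the prediction is correct.

**The spread rule for a cycle.** Let $\theta_i$ be the coordinate of agent $i$'s projection, and let $h_i$ be the distance from $x_i$ to that projection. Put $u=\min_i\theta_i$ and $v=\max_i\theta_i$.

If the cycle is inactive, return its root. If it is active and $v-u<1$, return $H(u,v)$. Otherwise put $a=u$ and $b=2-v$, so that $a+b\le1$, and define
$$R=\tfrac12\max\{\theta_j-\theta_i+h_i+h_j:\ \theta_j-\theta_i\ge1\},\qquad w=\max(0,1-R),$$
$$(\alpha,\beta)=\begin{cases}(a,b)&\text{if }\max(a,b)>R,\\ (\min(a,w),\min(b,w))&\text{otherwise.}\end{cases}$$
Return $H(\alpha,2-\beta)$. In signed coordinates around the root, this is the mean-zero lottery on $\{-\beta,\alpha\}$.

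Let $f^0$ be the combination of the bridge rule and the spread rule.

**Mechanism 3 (Spread MinMaxP).** If $\pi$ is optimal for the reported profile, return $\pi$. Otherwise run $f^0$.

**Lemma 4.** *The spread rule is admissible.*

*Proof.* Only GSP needs an argument. Every output has the form $H(u',v')$ with all reported projections in $[u',v']$. The inactive case and the case $v-u<1$ therefore follow as in Theorem 1.

In the remaining case, call agent $i$ *paired* if $|\theta_i-\theta_j|\ge1$ for some $j$. The extreme agents are paired. For such $i$ and $j$, the arc $[-b,a]$ lies on a shortest path from $\theta_i$ to $\theta_j$, so $d(\theta_i,\cdot)$ is affine on it. A paired agent is thus indifferent among all mean-zero lotteries on $[-b,a]$. These include $H(u,v)$ and the truthful output.

Consider a successful coalition. By Lemma 2 it contains no extreme agent. The new output is then also a mean-zero lottery on $[-b,a]$, so the coalition contains no paired agent. Consequently, either the cycle becomes inactive, or the new parameters satisfy $a'\le a$, $b'\le b$ and $R'\ge R$.

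In both cases the new output is $H(\alpha',2-\beta')$ with $\alpha'\le\alpha$ and $\beta'\le\beta$. If $\alpha=\beta=0$, it is unchanged. Otherwise $\alpha,\beta>0$, and Lemma 1(b) applied to $[\alpha,2-\beta]$ shows that nobody gains. ∎

**Lemma 5.** *If $\pi$ is optimal for $\mathbf x$, then $c(x_i,f^0(\mathbf x))=d(x_i,\pi)$ for every $i$.*

*Proof.* We may assume that some block is active. The last active block has root $\pi$, since otherwise its root is closer than $\pi$ to all agents. It is a cycle, since moving slightly into an active bridge would help all agents.

Let $M=\mathrm{OPT}=\max_i(h_i+\|\theta_i\|)$. Consider the open intervals in $\mathbb R$ with centers $\theta_i$ and radii $M-h_i>0$. A common point, taken modulo 2, would have maximum cost below $M$. Two of the intervals are therefore disjoint, so for some $i,j$,
$$\theta_j-\theta_i\ \ge\ 2M-h_i-h_j\ \ge\ \|\theta_i\|+\|\theta_j\|.$$
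This forces $\theta_j-\theta_i\ge1$, because otherwise $[\theta_i,\theta_j]$ is the unique shortest path between its ends and it avoids the root.

Hence $R\ge M\ge\max(a,b)$, and for every agent $k$,
$$\alpha,\beta\le w\le\max(0,1-M)\le 1-\|\theta_k\|.$$
So neither $\theta_k$ nor its antipode lies in $(-\beta,\alpha)$. The function $d(\theta_k,\cdot)$ is affine on $[-\beta,\alpha]$, and the lottery has mean zero. ∎

**Theorem 3.** *On every cactus, Mechanism 3 is GSP, 1-consistent and $19/9$-robust.*

*Proof.* Consistency holds by definition. By Lemma 5, truthful costs equal those under $f^0$. A misreport $\mathbf x'$ produces either $f^0(\mathbf x')$ or $\pi$. By Lemmas 3 and 4, neither outcome makes it successful.

For robustness, let $\mu=f^0(\mathbf x)$ and let $o$ be optimal. By (2.1) it suffices to prove $c(o,\mu)\le\frac{10}{9}\mathrm{OPT}$.

**Case 1:** no block is active, or the last active block is a bridge, or all agents have the same projection on it.

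Here $\mu$ is a single point $z$. Each block containing $z$ is either inactive with root $z$, or is the last active block. So in each such block, some agent projects to $z$. If $o\ne z$, take the block in which a shortest path from $z$ to $o$ begins, and an agent $i$ projecting to $z$ in it. By (4.1), $d(o,z)\le d(o,x_i)\le\mathrm{OPT}$.

**Case 2:** the last active block $B$ is a cycle, and the projections on it are not all equal.

Put $o'=p_B(o)$ and
$$\rho=\max\{d(o',\theta_k)+h_k:\ \theta_k\ne o'\}.$$
By (4.1), $d(o,o')+\rho\le\mathrm{OPT}$, so it suffices to show $c(o',\mu)\le\frac{10}{9}\rho$.

All projections are within distance $\rho$ of $o'$. We are therefore done if $\mu=H(u,v)$, and also if $\rho\ge1$. So assume that $a+b\le1$, $\max(a,b)\le R$ and $s:=1-\rho>0$. If the antipode of $o'$ is outside $(-b,a)$, then $d(o',\cdot)$ is convex on $[-b,a]$, and hence at most $\rho$ there. By reflection symmetry, we may thus assume $o'=1+t$ with $0\le t<a$.

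Now $|\theta_k-o'|<1$ for every $k$. Neither agent of the pair defining $R$ can therefore project to $o'$, and this pair satisfies
$$2R\le|\theta_i-o'|+h_i+|\theta_j-o'|+h_j\le2\rho.$$
The extreme agents give $1+t-a\le\rho$ and $1-b-t\le\rho$. Altogether,
$$w\ge s,\qquad b\ge s-t,\qquad \rho\ge R\ge a\ge s+t.\tag{4.2}$$

Let $Y\in\{-\beta,\alpha\}$ be the output, so that $c(o',\mu)=1-\mathbb E|Y-t|$. If $t\ge s$, this is at most $1-t\le\rho$. If $t<s$, then (4.2) gives $\alpha\ge s$ and $\beta\ge s-t$. Hence
$$\mathbb E|Y-t|=t+\frac{2\beta(\alpha-t)}{\alpha+\beta}\ge t+\frac{2(s-t)^2}{2s-t}=s-\frac{t(s-t)}{2s-t},$$
since the first fraction increases in both $\alpha$ and $\beta$. Finally,
$$(s+t)(2s-t)-9t(s-t)=2(s-2t)^2\ge0.$$
Together with (4.2), this gives $c(o',\mu)\le\rho+\frac{s+t}{9}\le\frac{10}{9}\rho$. ∎

**Tight lower bound.** The constant cannot be improved even if coalitions are disregarded.

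**Theorem 4.** *There is a cactus on which, for every $n\ge3$, every 1-consistent SP mechanism has robustness at least $19/9$.*

*Proof.* Take the cycle $\mathbb R/10\mathbb Z$ with $\pi=0$. Attach an edge of length 7 at 0, and an edge of length 3 at 6 with far end $e$. Put agent 1 at 7, agent 2 at 9, and all other agents at 3. Call this profile $\mathbf x$. Let $\mathbf x'$ be obtained by moving agent 1 to $e$.

In either profile, any agent can make $\pi$ the unique optimum. It reports the point of the edge attached at 0 whose distance from $\pi$ equals the largest distance of another agent from $\pi$. By SP and 1-consistency, each agent's cost is therefore at most its distance to $\pi$.

The optimal locations for $\mathbf x$ are 0 and 6, both with maximum cost 3. The output is supported on these two points. Agent 2 has cost at most 1, so $f(\mathbf x)=0$.

Let $\mu=f(\mathbf x')$. We have $c(3,\mu)\le3$, $c(9,\mu)\le1$ and $d(3,9)=4$. By (2.2), the output $Y$ lies in the arc $[-1,3]$ and has mean zero. On this arc, $d(7,y)=\min(3+y,7-y)$. Agent 1 must not gain by changing $\mathbf x$ to $\mathbf x'$, so $c(7,\mu)\ge3$. This forces $Y\le2$ almost surely.

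For $y\in[-1,2]$,
$$d(6,y)=\min(4+y,6-y)\ge\frac{10+y}{3}.$$
Thus $c(e,\mu)\ge3+\frac{10}{3}=\frac{19}{3}$, whereas the location 6 has maximum cost 3 for $\mathbf x'$. ∎

## 5 General Networks

### 5.1 Three or More Agents

Fix a prediction and a unanimous GSP mechanism $f$. Split the agents into three nonempty groups, and consider only profiles in which each group shares a location. The resulting three-agent mechanism is unanimous and GSP, and it inherits the approximation guarantees. We may therefore assume $n=3$.

An agent's truthful cost is continuous in its own location $x$. Indeed, by SP it equals $\min_{x'}c(x,f(x',\mathbf x_{-i}))$, a minimum of 1-Lipschitz functions.

Fix a vertex $z$ and a length $\ell>0$ less than a quarter of every edge length. A *leg* is the initial segment of length $\ell$ of an edge at $z$. The legs form a star, which contains the unique shortest path between any two of its points.

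**Lemma 6.** *If the agents occupy at most two points of $G$, or all lie in the star, then the output is supported on $I(x_i,x_j)$ for some $i\ne j$.*

*Proof.* Let $c_i$ be the cost of agent $i$. The claim is clear if some $c_i=0$. Otherwise consider the open balls with centers $x_i$ and radii $c_i$. They have no common point, since all agents would gain by reporting it.

In the first case there are at most two distinct balls, so two of the balls are disjoint. In the second case, two of them are disjoint within the star, by the Helly property of subtrees. Either way, $c_i+c_j\le d(x_i,x_j)$ for some pair, and (2.2) applies. ∎

Say that agent $i$ is *ignored at* $x\ne z$ if the output is $z$ when $i$ reports $x$ and the other two agents report $z$. We first show that being ignored spreads through the network.

**Lemma 7.** *If agent $i$ is ignored at one point of a connected component of $G\setminus\{z\}$, then it is ignored throughout that component.*

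*Proof.* Let $\mu_x$ be the output when $i$ reports $x$ and the others report $z$. By Lemma 6, $\mu_x$ is supported on $I(z,x)$. So $c(z,\mu_x)=d(z,x)-c(x,\mu_x)$ is continuous in $x$, and the set where $i$ is ignored is closed in $G\setminus\{z\}$. We show that this set is also open.

Suppose $i$ is ignored at $x$. Take $\tau>0$ smaller than both $\ell$ and $d(z,x)/2$. There are finitely many points at distance $\tau$ from $z$. We can therefore choose $0<\delta<\tau/2$ such that, whenever $d(x,x')<\delta$, each of these points that lies in $I(z,x')$ also lies in $I(z,x)$.

Fix such an $x'$ and let $y\in I(z,x')\setminus\{z\}$. If $d(z,y)\ge\tau$, then
$$d(x,y)\le d(x,z)+2\delta-\tau<d(x,z).$$
If $d(z,y)<\tau$, then $y$ lies between $z$ and a point of $I(z,x')$ at distance $\tau$ from $z$. Hence $y\in I(z,x)$, and again $d(x,y)<d(x,z)$.

Unless $\mu_{x'}=z$, agent $i$ at $x$ would therefore gain by reporting $x'$. ∎

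The next lemma is the main step. It shows that a mechanism cannot respond to all three agents at a branch point.

**Lemma 8.** *Let legs $1,2,3$ be distinct. For some $i$, agent $i$ is ignored at a point of leg $i$.*

*Proof.* For $\mathbf t\in[0,\ell]^3$, place agent $i$ on leg $i$ at distance $t_i$ from $z$. For the output $Y$, define
$$m_i(\mathbf t)=\mathbb E\big[d(z,Y)\,\mathbf 1\{Y\in\text{leg }i\}\big],\qquad T(\mathbf t)=\mathbb E\,d(z,Y).$$
By Lemma 6, some $m_i$ is zero, and $Y$ lies on the three legs and never beyond an agent. For a point $x$ on leg $i$ at distance $s$ from $z$, we have
$$c(x,f(\mathbf t))\le s+T(\mathbf t),\quad\text{with equality iff } s=0\text{ or }m_i(\mathbf t)=0.\tag{5.1}$$

Let $T_i(s)$ be the value of $T$ when agent $i$ is at distance $s$ and the others are at $z$. As in Lemma 7, $T_i$ is continuous, and $T_i(s)\le s$. Suppose the lemma fails, so that $T_i(s)>0$ for all $i$ and all $s>0$. Put $L=\min_iT_i(\ell)$.

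Two agents at $z$ both have cost $T$, and they must not be able to lower it by misreporting. Hence
$$T(\mathbf t)\ge\max_iT_i(t_i).\tag{5.2}$$

**Step 1: equality holds in (5.2) when all $t_i<L$.** By symmetry assume $m_3(\mathbf t)=0$. Suppose that
$$T^*:=T(\mathbf t)>\bar T:=\max(T_1(t_1),T_2(t_2)).$$
Let agent 3 move to distance $s\in[0,\ell]$, and let $\phi(s)$ be its truthful cost minus $s$. This function is continuous, and $\phi(t_3)=T^*$.

If $m_3=0$ at $s$, apply SP in both directions between $s$ and $t_3$. By (5.1), this gives $\phi(s)=T(t_1,t_2,s)=T^*$.

If $m_3>0$ at $s$, then $m_1=0$ or $m_2=0$. Say $m_2=0$. By (5.1), agent 2 has cost $t_2+T(t_1,t_2,s)\ge t_2+\phi(s)$. Agent 3 has cost $s+\phi(s)$. If both report $z$, their costs become $t_2+T_1(t_1)$ and $s+T_1(t_1)$. So GSP gives $\phi(s)\le T_1(t_1)\le\bar T$.

Every value of $\phi$ is thus either $T^*$ or at most $\bar T$. By continuity $\phi\equiv T^*$, so $m_3=0$ at $s=\ell$. Then (5.2) gives $T^*=T(t_1,t_2,\ell)\ge L$. This contradicts $T^*\le\max_it_i<L$.

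**Step 2: seven profiles with the same value of $T$.** Let $\gamma=\min_iT_i(L/2)>0$, and choose $s_i\in(0,L/2]$ with $T_i(s_i)=\gamma$. For each nonempty $A\subseteq\{1,2,3\}$, place each agent $i\in A$ at distance $s_i$, and the other agents at distance $\gamma/2$. By Step 1, $T=\gamma$ in all seven profiles.

Let $\sigma(A)=\{i:m_i>0\}$ for the profile given by $A$. These sets have three properties.

1. $|\sigma(A)|\le2$ and $\sigma(A)\cap A\ne\emptyset$. If the intersection were empty, we would have $T\le\gamma/2$.
2. If $S=A\triangle A'$ is nonempty and disjoint from $\sigma(A)$, then $S\not\subseteq\sigma(A')$. Otherwise, by (5.1), all members of $S$ would gain by changing profile $A$ to profile $A'$.
3. If $A\triangle A'=\{i\}$, then $i\in\sigma(A)$ iff $i\in\sigma(A')$. This is property 2 applied in both directions.

**Step 3: these properties are inconsistent.** We write $12$ for $\{1,2\}$, and so on. Let $i,j,k$ be distinct and suppose $j\in\sigma(ij)$. Properties 1 and 3 give $\sigma(i)=\{i,j\}$. Applying them again yields
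$$j\in\sigma(ij)\ \Longrightarrow\ k\notin\sigma(ik)\ \text{ and }\ i\in\sigma(ik).\tag{5.3}$$

By symmetry assume $3\notin\sigma(123)$, so that $3\notin\sigma(12)$. By property 1 we may also assume $2\in\sigma(12)$. Three applications of (5.3) give
$$1\in\sigma(13);\qquad 2\notin\sigma(23),\ \ 3\in\sigma(23);\qquad 1\notin\sigma(12).$$
Thus $\sigma(12)=\{2\}$. Property 2 with $A=12$ and $A'=23$ gives $1\notin\sigma(23)$, so $\sigma(23)=\{3\}$. Property 2 with $A=23$ and $A'=13$ then gives $2\notin\sigma(13)$.

By property 3, neither 1 nor 2 belongs to $\sigma(123)$. Hence $\sigma(123)$ is empty, contradicting property 1. ∎

**Theorem 5.** *Let $n\ge3$. If $G$ is not a cactus, every unanimous GSP mechanism has consistency at least 2.*

*Proof.* Such a network has a 2-connected block that is not a cycle. Choose a vertex $z$ with three edges in this block. The three corresponding legs, with $z$ removed, lie in one component of $G\setminus\{z\}$. Let $x$ be the far end of leg 1, and let $\pi$ be the midpoint of that leg.

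By Lemmas 8 and 7, some agent is ignored at $x$. Put that agent at $x$ and the others at $z$. The prediction is then the unique optimum, with maximum cost $\ell/2$. The output is $z$, with maximum cost $\ell$. ∎

A dictatorship is GSP and a 2-approximation on every network [2]. It is therefore optimal in both consistency and robustness on every non-cactus. Lemma 8 also gives a lower bound that applies to trees and cacti.

**Theorem 6.** *Let $n\ge3$, and let $G$ have a vertex of degree at least three. For every $\eta\ge0$, every unanimous GSP mechanism has approximation ratio at least $1+\min(1,\eta)$.*

*Proof.* It suffices to consider $\eta\le1$. Let $z$ be such a vertex and put $\pi=z$. By Lemma 8, some agent $i$ is ignored at a point of leg $i$, at some distance $s>0$ from $z$. Put agent $i$ there. Put the others together on another leg, at distance $s'=s\frac{1-\eta}{1+\eta}$.

The other agents can obtain $z$ by reporting it, so their cost is at most $s'$. By (2.2), agent $i$ has cost at least $s$. The optimal maximum cost is $\frac{s+s'}2=\frac{s}{1+\eta}$, and the prediction error is $\frac{s-s'}{s+s'}=\eta$. ∎

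So on every tree other than a path, the Tree MinMaxP mechanism of [5] is optimal at every error level, even among randomized GSP mechanisms. Likewise, Mechanism 2 is optimal for all $\eta\le1$ on every cactus with a vertex of degree at least three.

### 5.2 Two Agents

The assumption $n\ge3$ in Theorem 5 is necessary.

**Proposition 1.** *For two agents on any network, return $\pi$ if $\pi\in I(x_1,x_2)$, and otherwise return $H(x_1,x_2)$ with root $\pi$. This mechanism is SGSP, 1-consistent and 2-robust.*

*Proof.* The output and all optimal locations lie in $I(x_1,x_2)$, which gives both guarantees. By (2.2), any joint misreport that helps one agent hurts the other.

For a single deviator, we may assume that neither agent is at $\pi$. Truthful costs always equal those under $H(x_1,x_2)$. A misreport by agent 1 produces either $\pi$ or $H(x_1',x_2)$. Neither helps, by Lemma 1 with $x=u=x_1$ and $v'=v=x_2$. The proof of that case uses only the triangle inequality, so it is valid on every network. Agent 2 is symmetric. ∎

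## 6 Strong Group Strategyproofness

On trees, Tree MinMaxP is SGSP, 1-consistent and 2-robust [5]. Under this stronger requirement, no other network allows consistency below 2.

**Theorem 7.** *Let $n\ge3$. If $G$ contains a cycle, every unanimous SGSP mechanism has consistency at least 2.*

*Proof.* As before, assume $n=3$. Choose $z$ on a cycle, let legs 1 and 2 follow that cycle, and let $\pi$ be the midpoint of leg 1. Keep agent 3 at $z$. Place agents 1 and 2 on their legs at distances $t_1,t_2$, and define $m_i$, $T$ and $T_i$ as in Lemma 8.

By Lemma 6, the output lies on the segment between agents 1 and 2. Its mean on this segment is weakly better for all agents. If $m_1$ and $m_2$ are both positive, the mean is strictly better for agent 3. All agents could report the mean, so SGSP forces $m_1m_2=0$. Thus $W=m_1-m_2$ satisfies $|W|=T$.

The truthful costs of agents 1 and 2 are $t_1-W$ and $t_2+W$. Hence $W$ is continuous in each coordinate separately.

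Suppose that $T_1(\ell)$ and $T_2(\ell)$ are both positive. The argument for (5.2) gives $T>0$ along the path
$$(\ell,0)\to(\ell,\ell)\to(0,\ell).$$
But $W$ is continuous along this path, starts positive and ends negative, which is a contradiction.

One of the two agents is therefore ignored at the end of its leg. Both legs, with $z$ removed, lie in one component of $G\setminus\{z\}$. By Lemma 7, that agent is ignored at the end of leg 1. As in Theorem 5, this gives ratio 2 with a correct prediction. ∎

## 7 Conclusion

With at least three agents, a GSP mechanism with bounded robustness can have consistency below 2 exactly on cacti, and an SGSP mechanism exactly on trees. In both cases consistency 1 is then attainable. On cacti, the worst-case robustness it requires is $19/9$.

Two questions remain open. Theorem 5 uses coalitions, and we do not know which other networks admit an SP mechanism with consistency 1 and bounded robustness. On cacti, we obtain the bounds $1+\eta$ and $19/9$ from different mechanisms, and we have not determined whether one mechanism can achieve both.
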